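# A Finite Width Advantage Beyond All Orders in Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks often generalize better than their infinite width limits. Andreassen and Dyer asked whether this gap can be understood by expanding in $1/n$, where $n$ is the number of channels. We show that in general it cannot. We construct two tasks for a smooth one-hidden-layer CNN whose correlation functions are exactly equal at every width. On one task the trained network does no better than chance. On the other its error is at most $Ce^{-cn}$ for all $n$ up to any prescribed bound, although the expansion of its accuracy is $1/2$ with every correction equal to zero. Fully connected networks with the same activation admit no such pair. For tanh, GELU and linear activations, and any $k$, we give tasks that finite networks learn and on which the order $k$ expansion of every smooth architecture fails. For linear CNNs on images with $P$ pixels and $P$ colors, the order needed to determine training lies between $P-1$ and $O(P\log P)$.

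## 1 Introduction

At infinite width, a network trained by gradient flow is a linear model governed by its neural tangent kernel (NTK) [2, 3]. Departures from this limit can be organized as a series,

$$f(x;t)=f^{(0)}(x;t)+\frac1n f^{(1)}(x;t)+\cdots, \tag{1}$$

whose statistics are computed from *correlation functions*, the averages of contracted derivatives of $f$ at initialization [4, 5].

Andreassen and Dyer [1] carried this method over to convolutional networks (CNNs). They proved width scaling rules for deep linear and smooth one-hidden-layer models, and argued that the test losses of a network and its linearization differ by $O(1/n)$. Their motivation was a puzzle. Finite CNNs improve as they are widened, yet they beat the infinite width limit [6, 7], a behavior not seen in fully connected networks. Section 3.2 of [1] asks whether the expansion can account for this gap.

The natural way to improve their results is to compute the coefficients, continue to higher orders, and resum. We determine limits on this program. The obstructions occur for one-hidden-layer networks, where the scaling rules of [1] are theorems and the expansion is valid to every order.

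**Primary contributions**

- We give two tasks with identical correlation functions, one of which the CNN learns and the other of which it does not. On the first, accuracy approaches 1 over an arbitrarily long range of widths and then returns to $1/2$. No order of the expansion registers the advantage (Theorem 1).
- We show that this advantage can persist while the change in the NTK tends to zero (Theorem 1(iv)).
- For standard activations, we extend separations between networks and kernels to every fixed order of the expansion, including for i.i.d. training and test data (Theorem 2).
- We bound the order at which correlation functions determine training. It is zero for fully connected networks, nearly linear in $P$ for linear CNNs, and infinite for CNNs with smooth rectifiers (Theorem 3).

## 2 Related work

Width scaling of correlation functions was studied in [4, 8, 1]. Huang and Yau [5] proved that truncations of the neural tangent hierarchy approximate fully connected training to arbitrary order. Methods for computing coefficients appear in [9, 10, 11]. Roberts, Yaida and Hanin [9] observed that the expansion fails for ReLU because units cross the kink. Crossings also drive our first example, but our activation is smooth and the expansion remains valid. Without pooling, weight sharing disappears at infinite width [7] and reappears at finite width [12]. Naveh and Ringel [13] study its effects in Bayesian CNNs beyond low order perturbation theory.

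Separations between networks and kernels, such as [14, 15], concern the zeroth order of (1). Experiments in [16] indicate that second order models also fall short. We know of no earlier lower bound against an arbitrary order, or against all correlation functions together.

Several of our tools are borrowed. Polynomial dependence of corrections on the labels appears in [9, 17], and using parity against low degree predictors goes back to [18]. The role of scale in leaving the kernel regime is explained in [19]. Our proof of Theorem 2(i) follows the small initialization picture of Li, Luo and Lyu [20] and uses an entropy potential of the kind in [21]. Bai, Zhao and Zhang [22] identified connectivity of the observations as the condition for low rank recovery, through experiments and conditional theorems. Theorem 3(iii) rests on results of Procesi [23] and Shitov [24].

## 3 Theory

An image $x$ consists of $P$ pixels $x^1,\dots,x^P\in\mathbb R^Q$, where $Q$ is the number of colors. We study

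$$f(x)=\frac1{\sqrt{Pn}}\sum_{i=1}^n\sum_{p=1}^P V_{pi}\,\sigma(U_i\cdot x^p). \tag{2}$$

This is the one-hidden-layer Flatten network of [1] with $1\times1$ filters, with the input normalization absorbed into the image. All activations are smooth, with bounded derivatives of every positive order.

The weights $\theta=(U,V)$ start as independent standard Gaussians and follow gradient flow on $L=\frac12\sum_a(f(x_a)-y_a)^2$. The flow exists for all time because

$$|\theta(t)-\theta(0)|^2\le t\int_0^t|\nabla L|^2\,dt'\le tL(0). \tag{3}$$

We write $f(\cdot;\infty)$ for the limiting function if the weights converge to a point of zero training loss, and set it to zero otherwise. The NTK is $\Theta(x,x')=\nabla f(x)\cdot\nabla f(x')$.

**Definition 1** (following [4, 1]). A *contraction* is a product of factors $f(x_a)$ and their derivatives with respect to $\theta$, with all derivative indices summed in pairs. A *correlation function* is the expectation of a contraction at initialization.

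**Definition 2.** A *smooth rectifier* is a convex activation that vanishes exactly on $(-\infty,0]$ and satisfies $\sigma'(z)\to1$ as $z\to\infty$.

An example is $\sigma(z)=ze^{-1/z}$ for $z>0$, extended by zero.

Take $P=4$ and $Q=3$, and let $e_1,e_2,e_3$ be the standard basis of color space. For $\Lambda\ge0$ define

$$x=(e_1,\;e_2-e_1,\;\Lambda e_3,\;0),\qquad x_A=(-e_1,0,0,0),\qquad x_B=(0,0,0,-e_1).$$

Both tasks have the single training example $(x,y)$. Task A has test image $x_A$ and task B has test image $x_B$, each with a negative label. In task B the test signal lies in a pixel that is blank during training.

**Theorem 1.** *Let $\sigma$ be any smooth rectifier.*

*(i) For all $n$ and $\Lambda$, the contractions on $(x,x_A)$ have the same joint law at initialization as those on $(x,x_B)$. In particular, all correlation functions of the two tasks are equal. The law of $f(x_B;t)$ is symmetric about zero for all $y$ and $t\le\infty$.*

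*(ii) For fixed $\Lambda$ and $y$, and every $k$,*

$$\sup_{0\le t\le\infty}\Big|\mathbb P[f(x_A;t)<0]-\tfrac12\Big|=O(n^{-k}).$$

*Also $\mathbb E f(x_A;t)=O(n^{-k})$ at each finite $t$.*

*(iii) There are $c,C>0$, depending only on $\sigma$, with the following property. For every sufficiently large $n_1$, taking $y=n_1^2$ and a suitable $\Lambda=O(\log n_1)$ gives*

$$\mathbb P[f(x_A;\infty)<0]\ge1-Ce^{-cn}\qquad\text{for all }n\le n_1.$$

*(iv) Let $\Lambda=0$. There are training labels $y(n)=O(\sqrt{n/\log n})$ and test labels $y_*(n)<0$ such that, in probability,*

$$\frac{f(x_A;\infty)}{y_*(n)}\to1,\qquad \sup_t|\Theta(t)-\Theta(0)|\to0\ \text{ on }\{x,x_A\}.$$

The task in (iii) must depend on $n_1$, since by (ii) the gap on a fixed task eventually closes.

The proof rests on two lemmas. The first is a symmetry that holds locally in weight space. Write $(u_1,u_2,u_3)$ and $(v_1,\dots,v_4)$ for the weights of one channel.

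**Lemma 1.** *Let $T$ exchange $v_1$ and $v_4$ in every channel with $u_1<0$. Then $T$ preserves the initial distribution. Almost surely, each contraction on $(x,x_B)$ at $T\theta$ equals the corresponding contraction on $(x,x_A)$ at $\theta$.*

*Proof.* Given $U$, the map permutes independent standard Gaussians. If $u_1<0$, neither $v_1$ nor $v_4$ contributes to $f(x)$, so $f_{T\theta}(x)=f_\theta(x)$. Only channels with $u_1<0$ contribute to the test outputs, so $f_{T\theta}(x_B)=f_\theta(x_A)$. Near any point where every $u_1$ is nonzero, $T$ is a fixed orthogonal map. Contractions are invariant under orthogonal changes of coordinates. ∎

This proves the first part of (i). The weights $v_4$ take no part in training, and $f(x_B;t)$ is linear in them, which proves the rest.

The second lemma shows that training breaks the symmetry. Set $w=(v_1,v_2,u_1,u_2)$ and

$$\varphi(w)=v_1\sigma(u_1)+v_2\sigma(u_2-u_1),\qquad \xi(w)=v_1\sigma(-u_1).$$

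These are the contributions of a channel to the first two training pixels and to the test image $x_A$.

**Lemma 2.** *Let $w'=\nabla\varphi(w)$ with $w(0)$ standard Gaussian, and put $\mu(s)=\mathbb E\,\xi(w(s))$. There is $s_0\in(0,1/4]$ such that $\mu<0$ on $(0,s_0]$. Moreover, $s^2\log|\mu(s)|\to0$ as $s\downarrow0$.*

The mechanism is weight sharing. The second pixel drags filters across $u_1=0$, while the first pixel holds back those with $v_1>0$. The filters that reach the region seen by $x_A$ therefore have negative $v_1$ on average. The resulting bias is smaller than every power of $s$, but it adds coherently over channels. Lemma 2 is proved in Appendix A, and Theorem 1 is completed in Appendix B.

### 3.1 Evolution

We now make the expansion precise. For any smooth model, put $O_1=f$ and

$$O_{j+1}(x_1,\dots,x_{j+1})=\nabla O_j(x_1,\dots,x_j)\cdot\nabla f(x_{j+1}).$$

With $r_a=y_a-f(x_a)$, gradient flow gives the hierarchy $\dot O_j=O_{j+1}\cdot r$ of [4, 5]. The dot product sums the last argument over the training set. The perturbative solution is defined by

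$$\dot f^{[l]}=\sum_{a+b=l}O_2^{[a]}\cdot r^{[b]},\qquad \dot O_j^{[l]}=\sum_{a+b=l-1}O_{j+1}^{[a]}\cdot r^{[b]}\quad(j\ge2). \tag{4}$$

Here $r^{[0]}=y-f^{[0]}$ and $r^{[l]}=-f^{[l]}$ for $l\geq1$. Terms with $l=0$ start at their true initial values, and the others start at zero. Thus $f^{[0]}$ is the linearized model. The index $l$ counts powers of $n^{-1/2}$, and we define the *order $k$ predictor* by

$$\hat f_k=\sum_{l=0}^{2k+1}f^{[l]}.$$

**Lemma 3.** *For any smooth model, $\hat f_k(x';t)$ is a polynomial of degree at most $2k+2$ in the training labels. For the network (2), with fixed data and finite $t$, the error $f(x';t)-\hat f_k(x';t)$ is $O(n^{-k-1})$ in $L^q$ for every finite $q$.*

The proof is in Appendix C.

Each $f^{[l]}$ is a function of the initial contractions, and $f^{[l]}(x_B;t)$ is linear in the weights $v_4$. By Lemma 1, the whole sequence $(\hat f_k(x_A;t))_{k\ge0}$ therefore has a symmetric law, at every width. On task A, every order has accuracy at most $1/2$ and expected loss at least that of predicting zero. By contrast, in Theorem 1(iv) the ratio of the true test loss to the loss of predicting zero tends to zero in probability.

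Resummation cannot repair this. Any procedure that uses only the labels and the correlation functions gives the same answer on tasks A and B.

### 3.2 Performance at finite order

We turn to activations with $\sigma(0)=0$ and $\sigma'(0)>0$. These include tanh, GELU and the identity.

Let $Q=P$. The image $x_{pj}$ has pixel $p$ equal to $\epsilon e_j$ and all other pixels blank. We call $\epsilon$ the contrast. The label is

$$y_{pj}=\alpha_p\beta_j,\qquad \alpha,\beta\in\{\pm1\}^P,$$

a rule that a one-channel network can represent. A training set is a bipartite multigraph $G$ between pixels and colors, with one edge for each example.

**Theorem 2.** *Let $G$ be connected on all $2P$ vertices.*

*(i) Suppose $\sigma(0)=0<\sigma'(0)$. For every width $n\ge1$, all signs $\alpha,\beta$, and almost every initialization of (2),*

$$\lim_{\epsilon\downarrow0}f(x_{pj};\infty)=y_{pj}\qquad\text{for all }p,j.$$

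*(ii) Take any smooth model, of any architecture and width, with any fixed initialization. Let the signs be uniformly random. If $\operatorname{dist}_G(p,j)>2k+2$, then for all $\epsilon$ and finite $t$,*

$$\mathbb E_{\alpha,\beta}\big[y_{pj}\hat f_k(x_{pj};t)\big]=0,\qquad \mathbb E_{\alpha,\beta}\Big[\tfrac12\big(\hat f_k(x_{pj};t)-y_{pj}\big)^2\Big]\ge\tfrac12.$$

Part (i) is proved in Appendix D.

*Proof of (ii).* A monomial in the training labels corresponds to a multiset $S$ of edges. Its product with $y_{pj}$ has nonzero mean only if $p$ and $j$ are exactly the vertices of odd degree in $S$. They then lie in one component of $S$, so $|S|\ge\operatorname{dist}_G(p,j)$. Lemma 3 excludes such monomials. Expanding the square gives the loss bound. ∎

If $G$ is a path, its endpoints are at distance $2P-1$. All orders through $P-2$ then fail on the corresponding test image. The obstruction also occurs with random sampling.

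**Corollary.** *Let $\sigma(0)=0<\sigma'(0)$, and fix $k$, $n_1$ and $\delta>0$. Draw uniform signs, and draw $N=\lceil3P\log P\rceil$ training images and a test image independently and uniformly from $\{x_{pj}\}$. For suitable $P$ and $\epsilon$, the trained network (2) has test loss at most $\delta$ with probability at least $1-\delta$, at each $n\le n_1$. The order $k$ predictor of every smooth model, initialized independently of the labels, has expected test loss at least $1/2-\delta$.*

*Proof.* A set of $a\le P$ vertices has at least $Pa/2$ possible edges leaving it. The sample misses all of them with probability at most $P^{-3a/2}$. There are at most $(2P)^a$ such sets, so $G$ is connected with probability tending to one.

The expected number of paths of length $l$ joining a given pair is at most $P^{l-1}(N/P^2)^l$, which tends to zero for fixed $l$. Choose $P$ large and apply (ii). There are now finitely many graphs, signs and widths, so (i) supplies a common $\epsilon$. ∎

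### 3.3 Sufficient orders

**Definition 3.** Two finite lists of images *agree to order $k$* if each correlation function on one differs from the corresponding function on the other by $o(n^{-k})$. They are *equivalent* if their output trajectories have the same joint law for every width, training subset and choice of labels.

**Theorem 3.**

*(i) For a fully connected network of any depth, with nonconstant nondecreasing $\sigma$ and $\sigma(0)=0$, agreement to order $0$ implies equivalence.*

*(ii) For the network (2) with $Q=P\ge2$, odd $\sigma$ and $\sigma'(0)>0$, agreement to order $P-2$ does not imply equivalence.*

*(iii) For the network (2) with $\sigma(z)=z$, agreement to order $\lceil2D\log_2D+4D\rceil$, where $D=P+Q$, implies equivalence.*

*(iv) For the network (2) with $P=4$, $Q=3$ and a smooth rectifier, agreement to all orders does not imply equivalence.*

Part (iv) follows from Theorem 1. The other parts are proved in Appendix E. Part (i) is elementary, and we include it for comparison. It covers smooth rectifiers, tanh and the identity.

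## 4 Discussion

For the fully connected networks in Theorem 3, the infinite width kernel contains all the information about the inputs that training can use. For CNNs this information is released gradually with the order of the expansion, and some of it may never be released. The missing part can account for the entire difference between chance and nearly perfect accuracy.

Theorem 1(i) and (iii) together require a non-analytic activation. For analytic $\sigma$, trajectories are analytic in time, so the joint law of the initial contractions determines their law. Theorem 2 shows that analyticity still gives no fixed sufficient order.

These are constructed tasks, and we make no claim about how many orders are needed on natural images. Theorem 1 uses a large label and a test pixel exactly opposite to a training pixel. We have not quantified the contrast in Theorem 2. It remains open to remove the logarithm in Theorem 3(iii) and to find a corresponding upper bound for tanh.

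## A Transport of a single channel

We prove Lemma 2. A smooth rectifier satisfies $0\le\sigma'\le1$ everywhere, and $0<\sigma(z)\le z\sigma'(z)$ for $z>0$. The flow is

$$v_1'=\sigma(u_1),\qquad v_2'=\sigma(u_2-u_1),$$

$$u_1'=v_1\sigma'(u_1)-v_2\sigma'(u_2-u_1),\qquad u_2'=v_2\sigma'(u_2-u_1).$$

Hence $|\nabla\varphi|\le2|w|$ and $\|\nabla^2\varphi\|\le K(1+|w|)$ for some $K=K(\sigma)$. For $0\le\tau\le s\le1/4$, Grönwall's inequality gives

$$|w(s)|\le2|w(0)|,\qquad |w(s)-w(\tau)|\le4s|w(0)|. \tag{5}$$

Let $\Phi(s,\tau)$ be the Jacobian of the flow from time $\tau$ to time $s$, and let $R(s,\tau)$ be its $(u_1,u_1)$ entry. The variational equation gives

$$|R-1|\le\|\Phi-I\|\le e^{Ks(1+2|w(0)|)}-1. \tag{6}$$

**An exact formula.** Put $J(s)=\partial w(s)/\partial v_1(0)-e_{v_1}$. Since $\nabla^2\varphi\,e_{v_1}=\sigma'(u_1)e_{u_1}$, we have

$$J'=\nabla^2\varphi\,J+\sigma'(u_1)e_{u_1},\qquad J(0)=0.$$

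Duhamel's formula yields

$$\frac{\partial u_1(s)}{\partial v_1(0)}=\int_0^s\sigma'(u_1(\tau))R(s,\tau)\,d\tau.$$

In the definition of $\mu$, substitute $v_1(s)=v_1(0)+\int_0^s\sigma(u_1(\tau))\,d\tau$. Apply Gaussian integration by parts to the term containing $v_1(0)$, which is justified by (5) and (6). The result is

$$-\mu(s)=\int_0^s\mathbb E\,\mathcal I(\tau)\,d\tau, \tag{7}$$

where

$$\mathcal I(\tau)=\sigma'(u_1(\tau))\,\sigma'(-u_1(s))\,R(s,\tau)-\sigma(u_1(\tau))\,\sigma(-u_1(s)).$$

**Sign of the integrand.** Choose $\kappa\in(0,1/4]$ with $e^{3K\kappa}\le3/2$. Let $s\le\kappa$, and let $\mathcal G$ be the event $s|w(0)|\le\kappa$. On $\mathcal G$ we have $R\ge1/2$, and the path has diameter at most 1.

The integrand vanishes unless $u_1(\tau)>0>u_1(s)$. On $\mathcal G$ this implies $u_1(\tau)|u_1(s)|\le1/4$. Using $\sigma(z)\le z\sigma'(z)$, we find

$$\mathcal I(\tau)\ge\tfrac14\,\sigma'(u_1(\tau))\,\sigma'(-u_1(s))\ge0\qquad\text{on }\mathcal G. \tag{8}$$

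By (5) and (6), $\mathcal I$ is bounded in $L^2$ uniformly in $s$ and $\tau$. Also $\mathbb P(\mathcal G^c)\le4e^{-\kappa^2/(4s^2)}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cs\,e^{-\kappa^2/(8s^2)}$ in absolute value to (7).

**A set of crossing paths.** Put $b=\sigma'(1)>0$ and fix $0<\delta<\kappa/4$. Consider initial conditions with

$$|v_1|\le1,\qquad v_2\in[\delta/s,\,2\delta/s],\qquad u_1\in[b\delta/8,\,b\delta/4],\qquad u_2\in[3,4].$$

For small $s$, this event is contained in $\mathcal G$ and has probability at least $c_\delta e^{-2\delta^2/s^2}$.

Along these paths, $|v_1|\le2$, $u_2-u_1\ge1$, and $v_2$ moves by at most 1. For small $s$ it follows that

$$b\delta/2\le-s\,u_1'(\tau)\le3\delta\qquad(0\le\tau\le s).$$

Thus $u_1(s)\le-b\delta/4$, while $u_1(\tau)\ge b\delta/16$ for $\tau\le bs/48$. Inserting these bounds in (8) gives

$$-\mu(s)\ge s\Big(c'_\delta\,e^{-2\delta^2/s^2}-Ce^{-\kappa^2/(8s^2)}\Big).$$

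The first term dominates because $\delta<\kappa/4$. Hence $\mu(s)<0$ for all small $s$, and $\liminf_{s\downarrow0}s^2\log|\mu(s)|\ge-2\delta^2$. Since $\delta$ is arbitrary and $\mu$ is bounded, Lemma 2 follows. ∎

## B Training on one image

We prove Theorem 1(ii)–(iv).

**Reduction to independent channels.** Let $\theta_i\in\mathbb R^7$ be the weights of channel $i$, and set $\phi=\varphi(w)+v_3\sigma(\Lambda u_3)$. Evolve each channel by $d\theta_i/ds=\nabla\phi(\theta_i)$, and define

$$F(s)=\frac1{2\sqrt n}\sum_i\phi(\theta_i(s)).$$

This function is nondecreasing. Training follows these same curves, with the time change

$$\dot s=\frac{y-F(s)}{2\sqrt n},\qquad s(0)=0.$$

If $F=y$ has a solution, then $s(t)$ converges monotonically to the solution $s_*$ nearest zero. The variables $w_i(s)$ are independent copies of the flow in Lemma 2, and they do not depend on $\Lambda$.

For $h=\varphi$ or $h=\xi$, write $\bar h(s)=n^{-1}\sum_ih(w_i(s))$. Then

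$$f(x_A;\infty)=\tfrac12\sqrt n\;\bar\xi(s_*). \tag{9}$$

For $0<\delta\le1$ we have

$$\mathbb P\Big[\sup_{0\le s\le1/4}|\bar h(s)-\mathbb E\bar h(s)|>\delta\Big]\le C\delta^{-1}e^{-cn\delta^2}. \tag{10}$$

Indeed, by (5), both $h(w(s))$ and its $s$ derivative are bounded by $C|w(0)|^2$. Bernstein's inequality therefore applies at each $s$. On the event $\sum_i|w_i(0)|^2\le5n$, which has probability at least $1-e^{-cn}$, the function $\bar h-\mathbb E\bar h$ has a bounded Lipschitz constant. A grid of $C/\delta$ points gives (10).

**Proof of (ii).** Constants here may depend on $\Lambda$ and $y$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. For a small fixed $c$, let $\mathcal E$ be the event that, at initialization,

- $\max_i|\theta_i|\le n^{1/16}$ and $|F(0)|\le n^{1/16}$;
- at least $cn$ channels have $u_1\ge2$, and at least $cn$ have $u_1\le-2$.

All moments of $F(0)$ are bounded in $n$, so $\mathbb P(\mathcal E^c)$ is negligible.

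Work on $\mathcal E$ with $n$ large. For $|s|\le n^{-3/8}$, each channel moves by at most $Cn^{-5/16}<n^{-1/4}$. On this interval,

$$F'(s)\ge\frac1{2\sqrt n}\sum_i\sigma(u_{1i}(s))^2\ge c'\sqrt n.$$

Since $c'n^{1/8}>|y-F(0)|$, the root $s_*$ exists and lies in the interval. So no channel moves as far as $n^{-1/4}$ during training.

Let $T_n$ exchange $v_1$ and $v_4$ in the channels with $u_1(0)<-n^{-1/4}$. This map preserves the initial distribution. On $\mathcal E$ those channels keep $u_1<0$, where $\phi$ depends on neither $v_1$ nor $v_4$. Applying the same exchanges to the whole trajectory therefore gives the trajectory started at $T_n\theta(0)$.

Compare $f(x_A;t)$ on the original trajectory with $f(x_B;t)$ on the exchanged one. The exchanged channels contribute equally. Every other channel has $-u_1\le2n^{-1/4}$ throughout. The two outputs thus differ by at most

$$\varepsilon_n=n\,\sigma(2n^{-1/4}),$$

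uniformly in $t\le\infty$. This is negligible because all derivatives of $\sigma$ vanish at zero.

Conditionally on all weights other than the $v_4$, the output $f(x_B;t)$ is a centered Gaussian. On $\mathcal E$ its variance is $(4n)^{-1}\sum_i\sigma(-u_{1i})^2\ge c''$. Hence

$$\mathbb P\big[|f(x_B;t)|\le\varepsilon_n\big]\le\mathbb P(\mathcal E^c)+C\varepsilon_n.$$

Together with the coupling, this proves the statement about accuracy.

At finite $t$, (3) bounds the second moments of both outputs by a polynomial in $n$. The contribution of $\mathcal E^c$ to their means is therefore negligible. Since $\mathbb Ef(x_B;t)=0$, the statement about the mean follows. ∎

**Proof of (iii).** Take $y=n_1^2$ and $\Lambda=(4/s_0)\log n_1$. The third pixel will hold $s_*$ in a fixed interval at all widths $n\le n_1$. For large $n_1$ we have $\Lambda\ge2$, and both $\sigma(z)\ge z/2$ and $\sigma'(z)\ge1/2$ hold for $z\ge\Lambda$.

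With probability at least $1-2e^{-cn}$, we have $\sum_i|\theta_i(0)|^2\le8n$ and some channel starts with $u_3,v_3\ge1$. Work on this event. The bounds

$$|\nabla\phi|\le\Lambda|\theta_i|,\qquad |\varphi|+|v_3\sigma(\Lambda u_3)|\le\tfrac12\Lambda|\theta_i|^2$$

give, for large $n_1$,

$$F(s_0/8)\le2\Lambda\sqrt n\,e^{\Lambda s_0/4}=2\Lambda\sqrt n\,n_1<y.$$

In the distinguished channel, $u_3$ and $v_3$ increase, and

$$(u_3v_3)'\ge\tfrac12\Lambda(u_3^2+v_3^2)\ge\Lambda u_3v_3.$$

Its term $v_3\sigma(\Lambda u_3)$ is therefore at least $\Lambda e^{\Lambda s}/2$. Every other term $\varphi(w_i)$ or $v_{3i}\sigma(\Lambda u_{3i})$ follows its own gradient ascent and is nondecreasing. Their initial sum is at least $-4\Lambda n$. Thus

$$F(s_0)\ge\frac{\Lambda}{4\sqrt n}\,(n_1^4-8n)>y.$$

It follows that $s_*\in[s_0/8,s_0]$. By Lemma 2, $\mu\le-2\delta$ on this interval for some $\delta\in(0,1]$ depending only on $\sigma$. Equations (9) and (10) complete the proof. ∎

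**Proof of (iv).** Let $M(s)=\mathbb E\varphi(w(s))$. Then $M(0)=0$, and $M'=\mathbb E|\nabla\varphi|^2$ is continuous and positive on $[0,1/4]$. Set

$$\bar s=(\log n)^{-1/2},\qquad y=\tfrac12\sqrt n\,M(\bar s),\qquad y_*=\tfrac12\sqrt n\,\mu(\bar s).$$

Apply (10) with $\delta=n^{-1/4}$ to both $\varphi$ and $\xi$. With probability tending to one, $s_*=\bar s+O(n^{-1/4})$. Since $\mu$ is Lipschitz, this gives

$$\bar\xi(s_*)=\mu(\bar s)+O(n^{-1/4}).$$

By Lemma 2, $\mu(\bar s)<0$ and $|\mu(\bar s)|=n^{-o(1)}$. Equation (9) yields the first limit.

Each entry of $\Theta$ is an average over channels of a function whose gradient is bounded by $C(1+|\theta_i|)^2$. By (5), its total change is at most $Cs_*\,n^{-1}\sum_i(1+|\theta_i(0)|)^3$, which tends to zero in probability. ∎

## C Validity of the expansion

We prove Lemma 3.

**Degree.** We claim that $O_j^{[l]}$ has degree at most $l$ in the labels for $j\ge2$, and that $f^{[l]}$ and $r^{[l]}$ have degree at most $l+1$. The claim for $O_j^{[l]}$ follows from the lower orders by (4). The term $f^{[l]}$ then solves a linear equation whose matrix is independent of the labels and whose source has degree at most $l+1$. This closes the induction.

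**Remainder.** Put $\nu=n^{-1/2}$. All bounds below hold in every finite $L^q$, uniformly over times in $[0,t]$, and products are estimated by Hölder's inequality.

For the network (2), $O_j=n^{-j/2}\sum_i\psi_j(\theta_i)$, where $\psi_j$ has polynomial growth and does not depend on $n$. The initial loss has bounded moments. By (3) and the decrease of the loss,

$$r=O(1),\qquad O_j=O(\nu^{j-2})\quad(j\ge2).$$

These bounds are the case $l=-1$ of

$$r-\sum_{a\le l}r^{[a]}=O(\nu^{l+1}),\qquad O_j-\sum_{a\le l}O_j^{[a]}=O(\nu^{j-1+l}). \tag{11}$$

Assume (11) through order $l-1$. Subtracting consecutive remainders bounds the individual terms. Multiply the expansions of $O_{j+1}$ and $r$, and integrate $\dot O_j=O_{j+1}\cdot r$. This gives the second bound at order $l$.

The remainder $\Delta=f-\sum_{a\le l}f^{[a]}$ starts at zero and satisfies

$$\dot\Delta=-\Theta(0)\cdot\Delta+\Big[(\Theta-\Theta(0))\cdot r-\sum_{a\ge1,\;a+b\le l}O_2^{[a]}\cdot r^{[b]}\Big].$$

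The bracket is $O(\nu^{l+1})$ by the bounds already obtained. Since $\Theta(0)$ is positive semidefinite, $\Delta=O(\nu^{l+1})$ on the training set. This completes the induction. Integrating the same equation gives the bound at any test image, and $l=2k+1$ proves the lemma. ∎

## D Learning on a connected graph

We prove Theorem 2(i). Fix $n$, the signs and the initialization. Put $\gamma=\sigma'(0)$ and $\eta^2=\gamma\epsilon/\sqrt{Pn}$. Define a $2P\times n$ matrix $Z$, with rows indexed by pixels and colors, by

$$Z_{pi}=\alpha_p\eta V_{pi},\qquad Z_{ji}=\beta_j\eta\,\frac{\sigma(\epsilon U_{ji})}{\gamma\epsilon}.$$

Then $y_{pj}f(x_{pj})=Z_p\cdot Z_j$, and the training loss is

$$\ell(Z)=\frac12\sum_{(p,j)\in G}(Z_p\cdot Z_j-1)^2.$$

In the time variable $\tau=\eta^2t$, training is $Z'=-\mathsf D\nabla\ell(Z)$. The diagonal operator $\mathsf D$ has entries 1 on pixel coordinates and $(\sigma'(\epsilon U_{ji})/\gamma)^2$ on color coordinates.

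Let $|\cdot|$ denote the Frobenius norm. We have $|\sigma(\epsilon U_{ji})|\le C\sqrt\epsilon\,|Z|$. While $Z$ stays in a fixed bounded set and $\epsilon$ is small, continuity keeps $\epsilon U_{ji}$ in a neighborhood of zero where $\sigma$ has a smooth inverse. Consequently

$$\|\mathsf D-I\|\le C\sqrt\epsilon\,|Z|. \tag{12}$$

Initially $Z(0)=\eta(\Gamma+o(1))$, where $\Gamma$ is the standard Gaussian matrix of signed initial weights.

Let $\mathsf A$ be the adjacency matrix of $G$. Then

$$-\nabla\ell=\mathsf B(Z)Z,\qquad \mathsf B(Z)_{vw}=\mathsf A_{vw}(1-Z_v\cdot Z_w).$$

By Perron–Frobenius, $\lambda=\|\mathsf A\|$ is a simple eigenvalue with a positive unit eigenvector $\psi$. Almost surely $g=\Gamma^\top\psi\ne0$, and we assume this.

**Escape from the origin.** For $|Z|\le1$, (12) gives $|Z'-\mathsf AZ|\le C|Z|^2$. Put $\rho(\tau)=|Z(0)|e^{\lambda\tau}$. As long as $|Z|\le2\rho\le1$, Duhamel's formula gives

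$$|Z(\tau)-e^{\tau\mathsf A}Z(0)|\le(4C/\lambda)\,\rho(\tau)^2.$$

By continuity, both bounds persist until $\rho$ reaches a small constant independent of $\epsilon$.

Shift time by $\lambda^{-1}\log(1/\eta)$. By Arzelà–Ascoli, every sequence $\epsilon\to0$ has a subsequence whose paths converge locally uniformly on a half-line $(-\infty,\tau_0]$. The limit $Z^*$ solves $Z'=-\nabla\ell$ and satisfies

$$Z^*(\tau)=e^{\lambda\tau}\psi g^\top+O(e^{2\lambda\tau})\qquad(\tau\to-\infty). \tag{13}$$

It extends to all later times by (3). By (12) and Grönwall's inequality, the convergence extends to every compact time interval.

**The limit has rank one.** For $h\perp g$, the vector $\zeta=Z^*h$ satisfies $\zeta'=\mathsf B(Z^*)\zeta$. At early times, $\|\mathsf B(Z^*)\|\le\lambda+Ce^{2\lambda\tau}$ and $|\zeta|=O(e^{2\lambda\tau})$. For fixed $\tau$, it follows that

$$|\zeta(\tau)|\le Ce^{\lambda(\tau-u)}|\zeta(u)|\to0\qquad\text{as }u\to-\infty.$$

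Hence $Z^*=z\,g^\top/|g|$, where

$$z_v'=\sum_w\mathsf A_{vw}\,z_w(1-z_vz_w). \tag{14}$$

By (13), $z$ is positive at early times. It stays positive because $z_v'\ge-z_v\sum_w\mathsf A_{vw}z_w^2$ in the positive orthant.

**The limit learns every label.** For an edge $e=(v,w)$, put $\pi_e=z_vz_w$. The function $H(z)=\frac14\sum_vz_v^2(2\log z_v-1)$ satisfies

$$H'=\sum_{e\in G}\pi_e(1-\pi_e)\log\pi_e\le0. \tag{15}$$

So $z$ is bounded. As a bounded gradient flow, it has a limit point $z^\infty\ge0$ that is an equilibrium of (14). The loss there is strictly below its value at the origin, so $z^\infty\ne0$.

If one coordinate of $z^\infty$ vanished, (14) would force its neighbors to vanish, and connectivity would give $z^\infty=0$. Thus $z^\infty$ is positive. Evaluating (15) at this equilibrium shows that $\pi_e=1$ on every edge. By connectivity, $z_p^\infty z_j^\infty=1$ for all $p,j$.

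**Stability at infinite time.** Let $Z^\infty=z^\infty g^\top/|g|$, a zero of the nonnegative polynomial $\ell$. Łojasiewicz's gradient inequality [25] gives $c>0$ and $\vartheta\in(0,1)$ such that $|\nabla\ell|\ge c\,\ell^{1-\vartheta}$ on a ball around $Z^\infty$. For small $\epsilon$ we have $\frac12I\le\mathsf D\le2I$ there. While the path is in the ball and $\ell>0$,

$$-(\ell^\vartheta)'\ge\tfrac12\vartheta c\,|\nabla\ell|\ge\tfrac14\vartheta c\,|Z'|.$$

The length of the path from any given time until it leaves the ball is therefore at most $C\ell^\vartheta$, evaluated at that time. A path that comes close enough to $Z^\infty$ stays in any prescribed smaller ball and converges. The limit is a critical point, so its loss is zero by the same inequality.

Along our subsequence, the paths come arbitrarily close to $Z^\infty$. Hence $y_{pj}f(x_{pj};\infty)\to1$ for all $p,j$. Every sequence $\epsilon\to0$ has such a subsequence, which proves the claim. ∎

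## E Orders that determine training

**Proof of Theorem 3(i).** The two-point function converges to the kernel obtained from the normalized input Gram matrix by iterating

$$K\mapsto\mathbb E_{z\sim N(0,K)}\big[\sigma(z)\sigma(z)^\top\big]$$

once per hidden layer [26]. We check that this map is injective.

The function $q\mapsto\mathbb E_{z\sim N(0,1)}\sigma(\sqrt q\,z)^2$ is strictly increasing, so the diagonal of $K$ is determined. At fixed positive variances, Gaussian integration by parts shows that the derivative of $\mathbb E\sigma(z_a)\sigma(z_b)$ with respect to $K_{ab}$ is $\mathbb E\sigma'(z_a)\sigma'(z_b)$. This is positive in the interior of the allowed interval, so $K_{ab}$ is determined. If either variance is zero, then $K_{ab}=0$.

The two lists therefore have the same Gram matrix and are related by an orthogonal map. Applying that map to the first layer weights preserves both the initial distribution and gradient flow. ∎

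**Proof of Theorem 3(ii).** Let $G$ be a path through all $2P$ vertices, and let $x_*$ be the image whose edge closes it into a cycle. Compare the training images together with $x_*$ against the same images together with $-x_*$. Since $f(-x_*)=-f(x_*)$, Theorem 2(i) shows that these lists are not equivalent for small $\epsilon$.

Correlation functions containing $x_*$ an even number of times are equal on the two lists. Consider one with $m$ factors that contains $x_*$ an odd number of times. Expand each factor as a sum over channels. Contracted factors must use the same channel, and the expectation of each term factorizes over the channels used.

Reflect one weight $V_{pi}$ or $U_{ji}$. This orthogonal map preserves the initial distribution, and it changes the sign of each factor in channel $i$ whose edge meets the corresponding vertex. So in a nonzero term, the edges assigned to each channel have even degree at every vertex. In particular, each channel used has at least two factors.

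Some channel contains $x_*$ an odd number of times. Its edges of odd multiplicity form a nonempty subgraph of the cycle with all degrees even, and hence the whole cycle. That channel has at least $2P$ factors. At most $1+(m-2P)/2$ channels are used, so the correlation function is

$$O\big(n^{-m/2}\,n^{1+(m-2P)/2}\big)=O(n^{1-P}).$$

The lists therefore agree to order $P-2$. ∎

**Proof of Theorem 3(iii).** Regard an image as a $P\times Q$ matrix $X$, and put

$$S_X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad f(X)=\frac1{2\sqrt{Pn}}\sum_i\theta_i^\top S_X\theta_i,\qquad\theta_i=(V_i,U_i)\in\mathbb R^D.$$

A ring of $2j$ Hessians is a correlation function, with exact value

$$\operatorname{tr}\big[\nabla^2f(X_1)\cdots\nabla^2f(X_{2j})\big]=n^{1-j}P^{-j}\operatorname{tr}\big[S_{X_1}\cdots S_{X_{2j}}\big].$$

Words of odd length have zero trace. Agreement to order $k$ thus implies that all words of length at most $2k+2$ have equal traces on the two lists.

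Shitov's theorem [24] states that the algebra generated by any set of $D\times D$ matrices is spanned by words of length at most $2D\log_2D+4D$. Take $k$ at least this large. On the first list, each word of length $k+1$ equals a linear combination of shorter words. The squared Frobenius norm of the difference involves only traces of words of length at most $2k+2$, so the same identity holds on the second list. Repeated reduction shows that the traces of all words agree.

Traces of words generate the polynomial invariants of tuples of symmetric matrices under simultaneous orthogonal conjugation [23], and polynomial invariants of a compact group separate its orbits. One orthogonal matrix therefore conjugates every $S_X$ in the first list to its counterpart in the second. Applying it to each channel preserves the initial distribution and gradient flow, which proves equivalence. ∎
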